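# Testing common structure in high-dimensional factor models: the exact range of the chi-squared limit and an optimal test for dependent panels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Düker and Pipiras proposed a Wald test of whether two $d$-dimensional factor models, each observed at $T$ time points, have the same loading space. They derived its chi-squared limit for pervasive factors and $T=o(d^{3/2})$. We prove the limit whenever the weakest factor has strength $\lambda\gg T^{1/4}+d/\sqrt T$, and show that this condition cannot be weakened. For pervasive factors it reads $T=o(d^4)$. We also find the local power of the test, which detects angles of order $T^{-1/4}$. A second test needs no relation between $d$ and $T$ for pervasive factors, detects angles of order $T^{-1/2}+d^{-1}$, and covers partially shared loadings. When the dependence between the panels is unrestricted, this test is minimax rate optimal. It attains the exact constant both for $T\ll d\lambda$ and for $T\gg d\lambda$.

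## 1 Introduction

Factor models explain the joint movement of many time series by a few latent ones. When the same variables are recorded for two countries, two individuals or two periods, one may ask whether they respond to the factors in the same way. Loadings are identified only up to an invertible transformation, so the question concerns their column spaces.

Düker and Pipiras (2024), henceforth DP, test equality of these spaces. They project the two halves of one panel on the two estimated spaces and apply the break test of Han and Inoue (2015) to the result. The panels need not be independent, which matters when they describe linked economies. The main result of DP, their Proposition 3.1, is a chi-squared null limit. It assumes pervasive factors, distinct eigenvalues and $T^{2/3}/d\to0$. DP prove consistency against fixed alternatives and leave open the testing of partially shared loadings.

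Let $\lambda$ be the strength of the weakest factor and put $\rho^2=d/(T\lambda)+1/\lambda^2$. We obtain three results.

1. The chi-squared limit holds if $\sqrt T\rho^2\to0$, and this condition is sharp. Factor strengths may coincide or be of different orders.
2. The Wald test detects angles between the spaces of order $T^{-1/4}$, and no smaller ones.
3. A test based on principal angles is valid as soon as $\rho\to0$ and detects angles of order $\rho$. It applies to any number of shared directions. A lower bound matches its rate and, away from $T\asymp d\lambda$, its constant.

In the change-point literature, the restriction $T^{2/3}/d\to0$ also appears in Koo, Wong and Zhong (2023), whose decomposition of a loading change we use. Liao and Todorov (2024) compare estimated projections in two windows of high-frequency data. Principal components with weak factors are studied by Bai and Ng (2023) and Fan, Yan and Zheng (2024), and related perturbation bounds are in Cai and Zhang (2018). The estimation rate $\rho$ is familiar from this literature. Our first two results come from a second-order expansion of the Wald statistic.

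Two-sample tests for eigenvectors and eigenspaces are given by Silin and Fan (2020), Fan, Li, Xia and Zheng (2024) and Xu, Wen and Feng (2026). Yoon, Kim, Jung and Ahn (2026) estimate the dimension of a partially shared subspace. These four papers work with independent observations. We claim no gain in power when the panels are known to be independent. We do show that a test which resolves angles $o(\rho)$ for independent panels cannot keep its level for dependent ones. Unknown pairing between samples has been studied for kernel tests in arXiv:2612.23593.

Our second test uses two existing ideas. Feng, Jiang, Hannig and Marron (2018) compare principal angles with a sum of perturbation bounds, and Koltchinskii and Lounici (2017) measure the error of a spectral projection by sample splitting.

Section 2 states the problem. Section 3 gives the tests and their null behavior, Section 4 treats power, and Section 5 concludes. The proofs are in Appendices A–D.

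*Notation:* We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. Orders of matrices refer to the former. Put $\Lambda^+=(\Lambda'\Lambda)^{-1}\Lambda'$. The length $T$ is even, $\mathcal T_1,\mathcal T_2$ are the two halves of $\{1,\dots,T\}$, and
$$S^{(j)}_{yz}=\frac2T\sum_{t\in\mathcal T_j}y_tz_t',\qquad S_{yz}=\frac{S^{(1)}_{yz}+S^{(2)}_{yz}}2,\qquad |y|^2=\frac1T\sum_{t=1}^T\|y_t\|_F^2 .$$
The chi-squared law with $p$ degrees of freedom and noncentrality $x$ is $\chi^2(p;x)$. Limits are taken along sequences of models with $d,T\to\infty$, and $c,C$ are positive constants.

## 2 Hypothesis testing problem

We observe
$$X_t^k=\Lambda_kF_t^k+\varepsilon_t^k,\qquad t=1,\dots,T,\quad k=1,2. \tag{2.1}$$
The matrix $\Lambda_k\in\mathbb R^{d\times r_k}$ is nonrandom and has full column rank. The numbers $r_2\le r_1$ are fixed and known. The factors are normalized to have identity second moments, which does not change the loading spaces. Set
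$$\lambda=\min_k\lambda_{\min}(\Lambda_k'\Lambda_k),\qquad \rho^2=\frac d{T\lambda}+\frac1{\lambda^2}.$$
The factors are *pervasive* if all eigenvalues of the matrices $\Lambda_k'\Lambda_k$ are of order $d$.

Let $Q_k$ be an orthonormal basis of $\operatorname{col}(\Lambda_k)$ and $P_k=Q_kQ_k'$. The singular values $\vartheta_1\le\dots\le\vartheta_{r_2}$ of $(I-P_1)Q_2$ are the sines of the principal angles. For $1\le s\le r_2$, consider
$$H_0(s):\ \dim\big(\operatorname{col}(\Lambda_1)\cap\operatorname{col}(\Lambda_2)\big)\ge s,$$
which is equivalent to $\vartheta_s=0$. The hypothesis of DP, denoted by $H_0$, is the case $s=r_1=r_2=:r$. We write
$$\Lambda_2=\Lambda_1\Phi+\Delta,\qquad \Phi=\Lambda_1^+\Lambda_2,\quad \Delta=(I-P_1)\Lambda_2,\quad \Psi=\Lambda_2'\Lambda_2 .$$
Under $H_0$, $\Delta=0$.

## 3 Testing procedure

Let $\widehat P_k$ project on the $r_k$ leading eigenvectors of $S_{X^kX^k}$. Let $\widehat P_k^{(j)}$ be the same estimator computed from $\mathcal T_j$ alone.

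### 3.1 Motivation

Projecting a vector on a line at angle $\theta$ to it multiplies its squared length by $1-\sin^2\theta$. A test that compares second moments on the scale $T^{-1/2}$ should therefore react when $\sqrt T\theta^2$ is of order one. Estimation alone creates angles of order $\rho$. This suggests both the condition $\sqrt T\rho^2\to0$ and the detection rate $T^{-1/4}$. To detect smaller angles, we compare the estimated angle directly with the estimation errors.

### 3.2 The test statistics

For an $r$-variate series $z$, let $\xi_t(z)=\operatorname{vech}(z_tz_t'-S_{zz})$ and
$$V(z)=\frac{\sqrt T}2\operatorname{vech}\big(S^{(1)}_{zz}-S^{(2)}_{zz}\big),\qquad \Omega(z)=\frac1T\sum_{t,t'=1}^T\Big(1-\frac{|t-t'|}b\Big)_+\xi_t(z)\xi_{t'}(z)',$$
where $b$ is a bandwidth. Put $W(z)=V(z)'\Omega(z)^{-1}V(z)$, with $W(z)=\infty$ if $\Omega(z)$ is singular.

Set $Y_t=\widehat P_jX_t^2$ for $t\in\mathcal T_j$. Let $\widehat F$ consist of the $r$ leading principal components of $Y$, normalized by $S_{\widehat F\widehat F}=I$. The statistic of DP is $W(\widehat F)$.

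For the second test, define $\widehat\vartheta_s$ from $\widehat P_1,\widehat P_2$ in the same way as $\vartheta_s$. Let $\widehat\lambda$ be the minimum over $k$ of the $r_k$th largest eigenvalue of $S_{X^kX^k}$, and let $\widehat\rho$ be $\rho$ evaluated at $\widehat\lambda$. The *angle test* rejects $H_0(s)$ if
$$\widehat\vartheta_s>\widehat R_1+\widehat R_2+\eta\widehat\rho,\qquad \widehat R_k=\frac12\Big(\|\widehat P_k^{(1)}-\widehat P_k^{(2)}\|^2+\frac{a^2}{\widehat\lambda^2}\Big)^{1/2}. \tag{3.1}$$
Here $\eta>0$ is fixed, and $a$ is eventually at least the noise bound $\sigma^2$ of Assumption A.1. If no such bound is known, $a$ may diverge slowly.

### 3.3 Assumptions

Assumptions A.1–A.3 apply to each panel separately, and we omit the index $k$. They do not restrict the dependence between the panels.

**Assumption A.1.** $\operatorname EF_tF_t'=I$ and $S_{FF}^{(j)}\overset p\to I$ for $j=1,2$. The errors are centered, weakly stationary and independent of $\{F_t\}$. Their autocovariances $\Gamma(h)=\operatorname E\varepsilon_{t+h}\varepsilon_t'$ satisfy $\sum_{h\in\mathbb Z}\|\Gamma(h)\|\le\sigma^2$ for a constant $\sigma>0$.

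**Assumption A.2.**

(i) $\operatorname E\|Q'\varepsilon_t\|^4\le C$.

(ii) $S^{(j)}_{\varepsilon\varepsilon}=o_p(\lambda)$ and $S^{(j)}_{\varepsilon\varepsilon}Q=O_p(\lambda\rho)$ for $j=1,2$.

(iii) $\sqrt T\,Q'(S^{(1)}_{\varepsilon\varepsilon}-S^{(2)}_{\varepsilon\varepsilon})Q=o_p(\lambda)$.

Where exact constants matter, we use a more specific model.

**Assumption A.3.** The factors are strictly stationary and ergodic, with a law free of $d,T$. Moreover, $\varepsilon_t=\sum_{l\ge0}L_l\nu_{t-l}$, where the $d\times d$ matrices $L_l$ satisfy $\|L_l\|\le c_l$ for a fixed summable sequence $(c_l)$. The entries $\nu_{i,t}$ are independent and standardized, with $\operatorname E\nu_{i,t}^4\le C$.

**Assumption CR.1.** $\rho\to0$.

The remaining assumptions concern only the Wald test. Put $p=r(r+1)/2$.

**Assumption CR.2.** $r_1=r_2=r$ and $\|\Phi\|=O(1)$.

**Assumption W.1.** (i) $\Omega(F^2)\overset p\to\Omega$, a positive definite matrix. (ii) $V(F^2)\overset d\to N(0,\Omega)$.

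**Assumption W.2.** $1\le b=o(\sqrt T)$.

Lemma A.1 shows that A.1, A.3 and CR.1 imply A.2. Assumption CR.2 holds whenever $r_1=r_2$ and $\|\Lambda_2\|^2=O(\lambda)$, but it also permits strengths of different orders.

**Remark 3.1.** The setting of DP is a special case. There the factors are pervasive, $b=O(T^{1/3})$, and A.1 and A.2(i) hold. Their bound $S_{\varepsilon\varepsilon}=O_p(1+d/\sqrt T)$, taken from Doz, Giannone and Reichlin (2011), gives A.2(ii). Part (iii) is automatic when $\sqrt T/d\to0$. If their innovation vectors are i.i.d. over time, Lemma A.1 gives both parts with no relation between $d$ and $T$. Finally, Proposition 3.1 uses W.1(ii) only through $W(F^2)\overset d\to\chi^2(p)$, the form assumed by DP.

### 3.4 Limiting distribution under the null

**Proposition 3.1.** *Suppose A.1, A.2, CR.2, W.1, W.2 and*
$$\sqrt T\rho^2=\frac d{\sqrt T\lambda}+\frac{\sqrt T}{\lambda^2}\to0. \tag{3.2}$$
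*Then, under $H_0$, $W(\widehat F)\overset d\to\chi^2(p)$.*

For pervasive factors, (3.2) means $T=o(d^4)$. For $T\asymp d$ and $\lambda=d^\alpha$, it means $\alpha>1/2$.

To describe the statistic outside this range, define
$$\beta_k=(I-P_k)\Gamma_k(0)\Lambda_k^{+\prime},\qquad A_k=\sum_{h\in\mathbb Z}\operatorname{tr}\Gamma_k(h)\,\operatorname EF_h^kF_0^{k\prime},$$
$$D_0=(\beta_1\Phi-\beta_2)'(\beta_1\Phi-\beta_2)+\frac{\Phi'A_1\Phi+A_2}T,\qquad m(D)=\frac{\sqrt T}4\operatorname{vech}(\Psi^{-1}D+D\Psi^{-1}).$$

**Proposition 3.2.** *Suppose A.1, A.3, CR.1, CR.2, W.1, W.2 and $H_0$. Let $(F^1,\varepsilon^1)$ be independent of $(F^2,\varepsilon^2)$.*

*(i) If $\sqrt T\rho^2=O(1)$ and $m(D_0)\to m_0$, then $W(\widehat F)\overset d\to\chi^2(p;m_0'\Omega^{-1}m_0)$.*

*(ii) If $\sqrt T\rho^2\to\infty$ and $\operatorname{tr}(\Psi^{-1}D_0)\ge c\rho^2$, then $W(\widehat F)\overset p\to\infty$.*

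*In particular, if $\operatorname{tr}(\Psi^{-1}D_0)\ge c\rho^2$, then $W(\widehat F)\overset d\to\chi^2(p)$ if and only if (3.2) holds.*

**Example 3.1.** Let $\Lambda_1=\Lambda_2=\sqrt\lambda Q$. Let $q=Qe_1$ be the first column of $Q$, and $w$ a unit vector with $Q'w=0$. Take independent panels with i.i.d. Gaussian factors and errors, where $\Gamma_1(0)=I+(qw'+wq')/2$ and $\Gamma_2(0)=I$. Then
$$\Psi^{-1}D_0=\frac{e_1e_1'}{4\lambda^2}+\frac{2d}{T\lambda}I,$$
which has trace at least $\rho^2/4$. Thus (3.2) is necessary along *every* sequence $(d,T,\lambda)$ with $\rho\to0$.

For instance, let $r=1$ and let all loadings equal one, so that $\lambda=d$ and $\Omega=2$. If $T/d^4\to c$, the null limit is $\chi^2(1;c/128)$. If $T/d^4\to\infty$, the true hypothesis is rejected with probability tending to one.

The angle test does not need (3.2).

**Proposition 3.3.** *Suppose A.1, A.3 and CR.1. Under $H_0(s)$, the rejection probability of (3.1) tends to zero.*

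For pervasive factors, CR.1 holds however $d$ and $T$ diverge.

### 3.5 Proof idea

The statistic $W(z)$ is invariant under invertible linear transformations of $z$. We may therefore work with projections, and eigenvalues need not be distinct. For any orthogonal projection $\widehat P$, the matrix $N=(\widehat P-I)\Lambda$ satisfies $\Lambda'N=-N'N$. This identity removes the first-order effect of estimating the loading spaces.

The condition $T^{2/3}/d\to0$ in DP comes from bounding the error in $\Omega(\widehat F)$ one lag at a time. We instead treat the Bartlett estimator as a squared seminorm, through its classical representation by overlapping batch sums (Meketon and Schmeiser, 1984). Proposition B.1 gives the resulting expansion under both the null and local alternatives.

## 4 Power against the alternative hypothesis

We first consider the Wald statistic, still computed from $r$ components.

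**Proposition 4.1.** *Suppose the assumptions of Proposition 3.1, with $H_0$ replaced by $\vartheta_r\to0$, and let $\|\Lambda_2\|^2=O(\lambda)$.*

*(i) If $T^{1/4}\vartheta_r=O(1)$ and $m(\Delta'\Delta)\to m_0$, then $W(\widehat F)\overset d\to\chi^2(p;m_0'\Omega^{-1}m_0)$. In particular, the power tends to the nominal level if $T^{1/4}\vartheta_r\to0$.*

*(ii) If $T^{1/4}\vartheta_r\to\infty$, then $W(\widehat F)\overset p\to\infty$.*

The corresponding threshold for the angle test is
$$\vartheta^*=2\Big(\frac{\sigma^2d}{T\lambda}+\frac{\sigma^4}{\lambda^2}\Big)^{1/2}.$$
It is $o(T^{-1/4})$ throughout the range (3.2).

**Proposition 4.2.** *Suppose A.1, A.3 and CR.1. The power of (3.1) tends to one if, for some fixed $\delta>0$,*
$$\vartheta_s\ge(1+\delta)\Big\{\frac{\sigma^2}\lambda+\Big(\frac{4\sigma^2d}{T\lambda}+\frac{a^2}{\lambda^2}\Big)^{1/2}+\eta\rho\Big\}. \tag{4.1}$$
*Consequently, given $\delta>0$, the following hold for sufficiently small $\eta$.*

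*(i) If $T=o(d\lambda)$ and $a^2=o(d\lambda/T)$, or if $d\lambda=o(T)$ and $a=\sigma^2$, the test is consistent against $\vartheta_s\ge(1+\delta)\vartheta^*$.*

*(ii) If $a=\sigma^2$, it is consistent against $\vartheta_s\ge(1+\delta)(2/\sqrt3)\vartheta^*$ in all regimes.*

The right side of (3.1) does not depend on $s$. The number of $\widehat\vartheta_i$ below it therefore estimates the shared dimension consistently, provided the nonzero $\vartheta_i$ satisfy (4.1).

For the lower bound, fix a sequence $(d,T,\lambda)$. Let $\mathcal G$ be the class of models (2.1) in which each panel has

- i.i.d. $N(0,I)$ factors;
- i.i.d. $N(0,\Sigma_k)$ errors, independent of its factors, with $\|\Sigma_k\|\le\sigma^2$;
- all eigenvalues of $\Lambda_k'\Lambda_k$ in $[\lambda,2\lambda]$.

Propositions 3.3 and 4.2 apply to every sequence from $\mathcal G$, and hence uniformly over $\mathcal G$.

**Proposition 4.3.** *Let $\rho\to0$ and $\delta\in(0,1)$. Every sequence of tests $\varphi$ satisfies*
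$$\liminf\Big\{\sup_{\mathcal G:\ \vartheta_s=0}\operatorname E\varphi+\sup_{\mathcal G:\ \vartheta_s\ge(1-\delta)\vartheta^*}\operatorname E(1-\varphi)\Big\}\ge1 .$$
*With $\vartheta^*/\sqrt2$ in place of $\vartheta^*$, this remains true when the second supremum is restricted to independent panels.*

For pervasive factors the minimax rate is thus $T^{-1/2}+d^{-1}$. The constant is exact for $T=o(d^2)$, which includes the whole range treated by DP.

The lower bound also limits possible corrections of the Wald test. If $\sqrt T\rho^2\to\infty$, then $\vartheta^*\gg T^{-1/4}$, so no test valid on $\mathcal G$ can have the power described in Proposition 4.1(ii).

## 5 Conclusions

Condition (3.2) marks the exact range of the chi-squared calibration of DP. The angle test is valid on a larger range, detects smaller departures and handles partially shared loadings. When $T\asymp d\lambda$, our upper and lower bounds differ by a factor of at most $2/\sqrt3$, and the exact constant remains open. All results are asymptotic and take the numbers of factors as known. We have not studied finite-sample choices of $a$ and $\eta$.

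## Appendix A. Results for the PCA estimators

This appendix concerns one panel, and we omit its index. Under A.1, a nonrandom matrix $Z$ with $d$ rows satisfies
$$\operatorname E\|Z'S^{(j)}_{\varepsilon F}\|_F^2=\frac4{T^2}\sum_{t,t'\in\mathcal T_j}\operatorname{tr}\big(Z'\Gamma(t-t')Z\big)\operatorname EF_t'F_{t'}\le\frac{2r\sigma^2}T\|Z\|_F^2. \tag{A.1}$$

Under A.1 and A.3, the stacked errors $\boldsymbol\varepsilon\in\mathbb R^{dT}$ have the form $\mathcal L\nu$, with $\|\mathcal L\|^2=\|\operatorname{Cov}(\boldsymbol\varepsilon)\|\le\sigma^2$. The entries of $\nu$ are independent with bounded fourth moments. Hence, for nonrandom $M$,
$$\operatorname{Var}(\boldsymbol\varepsilon'M\boldsymbol\varepsilon)\le C\|\mathcal L'M\mathcal L\|_F^2\le C\sigma^4\|M\|_F^2. \tag{A.2}$$

**Lemma A.1.** *Under Assumption A.1, each of the following implies Assumption A.2.*

*(a) Assumptions A.3 and CR.1 hold.*

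*(b) $\lambda\asymp d$, A.2(i) holds, and $\varepsilon_t=\sum_{l\ge0}L_l\nu_{t-l}$ with $\sum_l\|L_l\|\le C$. Here the $\nu_t$ are i.i.d. centered $d$-vectors whose possibly dependent coordinates have bounded fourth moments.*

*Proof:* (a) Latała (2005) proved that a matrix with independent centered entries $x_{it}$ has expected norm at most
$$C\Big\{\max_i\Big(\sum_t\operatorname Ex_{it}^2\Big)^{1/2}+\max_t\Big(\sum_i\operatorname Ex_{it}^2\Big)^{1/2}+\Big(\sum_{i,t}\operatorname Ex_{it}^4\Big)^{1/4}\Big\}.$$
Apply this to $(\nu_{1-l},\dots,\nu_{T-l})$ and sum over $l$ with weights $c_l$. This gives $S^{(j)}_{\varepsilon\varepsilon}=O_p(1+d/T)=o_p(\lambda)$. Moreover,
$$\|S^{(j)}_{\varepsilon\varepsilon}Q\|^2\le\|S^{(j)}_{\varepsilon\varepsilon}\|\,\|Q'S^{(j)}_{\varepsilon\varepsilon}Q\|=O_p(1+d/T)=O_p(\lambda^2\rho^2).$$
Inequality (A.2) gives part (i) and shows that the left side of part (iii) is $O_p(1)$.

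(b) We use the coupling of Wu (2005). Let $h_t$ be a fixed matrix-valued function of $(\nu_t,\nu_{t-1},\dots)$. A star indicates that $\nu_0$ is replaced by an independent copy. Decompose $h_t-\operatorname Eh_t$ into martingale differences and use their orthogonality at each lag. In $L^2$ with the Frobenius norm, this gives
$$\Big\|\sum_{t\in\mathcal T_j}(h_t-\operatorname Eh_t)\Big\|_{L^2}\le\sqrt T\sum_{l\ge0}\|h_l-h_l^*\|_{L^2}.$$
We have $\|\varepsilon_l\|_{L^4}\le C\sqrt d$ and $\|\varepsilon_l-\varepsilon_l^*\|_{L^4}\le C\sqrt d\|L_l\|$. Taking $h_t=\varepsilon_t\varepsilon_t'$ gives $S^{(j)}_{\varepsilon\varepsilon}=O_p(1+d/\sqrt T)$, and so (ii). Taking $h_t=Q'\varepsilon_t\varepsilon_t'Q$ and using (i) shows that the left side of (iii) is $O_p(\sqrt d)$. ∎

**Lemma A.2.** *Let $\lambda_{\min}(\Lambda'\Lambda)\ge\lambda$ and $P=\Lambda\Lambda^+$. For a series $x$, put $G_t=\Lambda^+x_t$ and $e_t=(I-P)x_t$. Let $\widehat P$ project on $r$ leading eigenvectors of $S_{xx}$. Suppose $S_{GG}=I+o_p(1)$, $S_{ee}=o_p(\lambda)$ and $S_{eG}=O_p(\sqrt\lambda\tau)$, where $\tau\to0$. Then*
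$$(\widehat P-I)\Lambda=S_{eG}+o_p(\sqrt\lambda\tau),\qquad \widehat P-P=O_p(\tau).$$

*Proof:* Put $N=(\widehat P-I)\Lambda$. By the Courant–Fischer theorem,
$$\|(I-\widehat P)S_{xx}\|=\lambda_{r+1}(S_{xx})\le\|S_{ee}\|.$$
Multiply the identity $S_{xx}\Lambda(\Lambda'\Lambda)^{-1}=\Lambda S_{GG}+S_{eG}$ by $I-\widehat P$, which commutes with $S_{xx}$. We obtain
$$\|NS_{GG}-(I-\widehat P)S_{eG}\|\le\|S_{ee}\|\,\|N\|/\lambda=o_p(1)\|N\|.$$
Thus $N=O_p(\sqrt\lambda\tau)$ and $\|\widehat P-P\|=\|N(\Lambda'\Lambda)^{-1/2}\|=O_p(\tau)$. Finally, $\widehat PS_{eG}=(\widehat P-P)S_{eG}=o_p(\sqrt\lambda\tau)$. ∎

For an observed panel, $G_t=F_t+u_t$ with $u_t=\Lambda^+\varepsilon_t$ and $\operatorname E\|u_t\|^2\le r\sigma^2/\lambda$. Suppose Assumptions A.1, A.2 and CR.1. Inequality (A.1) with $Z=I$ and Assumption A.2(ii) give $S^{(j)}_{\varepsilon G}=O_p(\sqrt\lambda\rho)$. Put
$$B^{(j)}=(I-P)S^{(j)}_{\varepsilon G},\qquad B=(B^{(1)}+B^{(2)})/2.$$
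Lemma A.2 yields
$$(\widehat P-I)\Lambda=B+o_p(\sqrt\lambda\rho),\qquad \widehat P-P=O_p(\rho). \tag{A.3}$$
For $J=(\widehat P-I)P$ we have $J+J'=(\widehat P-P)-(\widehat P-P)^2$. Therefore
$$\widehat P-P=B\Lambda^++(B\Lambda^+)'+o_p(\rho). \tag{A.4}$$
Both displays also hold with $\widehat P^{(j)}$ and $B^{(j)}$.

**Lemma A.3.** *Suppose Assumptions A.1, A.3 and CR.1, and put $U^{(j)}=S^{(j)}_{\varepsilon F}$. Then*

*(a) $B^{(j)}=\beta+U^{(j)}+o_p(\sqrt\lambda\rho)$ and $\|\beta\|\le\sigma^2/(2\sqrt\lambda)$;*

*(b) $U^{(i)\prime}U^{(j)}=(2/T)A\,\mathbf 1\{i=j\}+o_p(d/T)$ and $\|A\|\le\sigma^2d$.*

*Proof:* (a) By (A.1), $PU^{(j)}=O_p(T^{-1/2})$. By (A.2), the $dr$ entries of $(S^{(j)}_{\varepsilon\varepsilon}-\Gamma(0))Q$ have variances $O(1/T)$, so $(S^{(j)}_{\varepsilon\varepsilon}-\Gamma(0))\Lambda^{+\prime}=O_p(\rho)$. Both terms are $o_p(\sqrt\lambda\rho)$ because $d,\lambda\to\infty$. The bound on $\beta$ follows from
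$$(I-P)\Gamma(0)P=(I-P)\big(\Gamma(0)-\sigma^2I/2\big)P.$$

(b) Given the factors, each entry of $U^{(i)\prime}U^{(j)}$ is a quadratic form in $\boldsymbol\varepsilon$ whose matrix has Frobenius norm $O_p(\sqrt d/T)$. By (A.2), it differs from its conditional mean by $o_p(d/T)$. The matrix of conditional means is
$$\frac{2d}T\sum_h\frac{\operatorname{tr}\Gamma(h)}d\cdot\frac2T\sum_{t\in\mathcal T_j,\ t+h\in\mathcal T_i}F_{t+h}F_t'.$$
The inner average is bounded in $L^1$. For fixed $h$, it converges in $L^1$ to $\mathbf 1\{i=j\}\operatorname EF_hF_0'$ by the ergodic theorem. Also $|\operatorname{tr}\Gamma(h)|/d\le\sum_lc_lc_{l+|h|}$, which is summable in $h$. Dominated convergence proves the expansion. The bound on $A$ follows from $\|\operatorname EF_hF_0'\|\le1$. ∎

## Appendix B. Proofs for the Wald test

Here $\Lambda,P,F,\varepsilon,u,G$ refer to the second panel. Define
$$\tau=\rho+\|\Delta\|/\sqrt\lambda,\qquad \gamma=1+\sqrt T\tau^2,\qquad N_k=(\widehat P_k-I)\Lambda,\qquad H=(B_2^{(1)}-B_2^{(2)})/2,$$
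$$K=\Psi^{-1}\Big\{-\tfrac12(N_1-N_2)'(N_1-N_2)+(N_1+N_2)'H\Big\}.$$

**Proposition B.1.** *Suppose A.1, A.2, CR.2, W.1(i), W.2 and $\tau\to0$. There is a series $g$ such that $W(\widehat F)=W(g)$ with probability tending to one, and*
$$V(g)=V(F)+\frac{\sqrt T}2\operatorname{vech}(K+K')+o_p(\gamma),\qquad \Omega(g)=\Omega+o_p(\gamma^2).$$

*Proof:* **Step 1: the principal subspace of $Y$.** We have $\|P_1-P\|=\|\Delta\Psi^{-1/2}\|\le\tau$. Hence (A.3) gives $\widehat P_k-P=O_p(\tau)$. Using also $\widehat P_1\Delta=(\widehat P_1-P_1)\Delta$, we get
$$N_1=B_1\Phi-\Delta+o_p(\sqrt\lambda\tau),\qquad N_2=B_2+o_p(\sqrt\lambda\tau). \tag{B.1}$$
In particular, $N_k=O_p(\sqrt\lambda\tau)$ and $PN_k=(P-\widehat P_k)N_k=o_p(\sqrt\lambda\tau)$.

For $t\in\mathcal T_j$, $Y_t=(\Lambda+N_j)F_t+\widehat P_j\varepsilon_t$. Thus
$$\Lambda^+Y_t=F_t+\big\{\Lambda^+N_jF_t+\Lambda^+\widehat P_j\varepsilon_t\big\},$$
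$$(I-P)Y_t=N_jF_t+\big\{(I-P)\widehat P_j\varepsilon_t-PN_jF_t\big\}.$$
For any matrix $M$ of rank at most $r$, even a random one,
$$|M\varepsilon|^2\le r\|M\|^2\|S_{\varepsilon\varepsilon}\|=\|M\|^2o_p(\lambda). \tag{B.2}$$
The two expressions in braces therefore have root mean squares $o_p(1)$ and $o_p(\sqrt\lambda\tau)$. Apply Lemma A.2 to $Y$, and let $\widehat P_0$ be the resulting projection. Then $\widehat P_0-P=O_p(\tau)$ and
$$N_0:=(\widehat P_0-I)\Lambda=(N_1+N_2)/2+o_p(\sqrt\lambda\tau). \tag{B.3}$$

**Step 2: the scores.** Put $g_t=\Lambda^+\widehat P_0Y_t=\Psi^{-1}(\Lambda+N_0)'Y_t$. Since $\Lambda'N_i=-N_i'N_i$ for $i=0,1,2$, we have exactly, for $t\in\mathcal T_j$,
$$g_t=G_t+w_t,\qquad w_t=C_jF_t+\Psi^{-1}(N_j+\widehat P_jN_0)'\varepsilon_t,$$
$$C_j=\Psi^{-1}(N_0'N_j-N_0'N_0-N_j'N_j).$$
Here $C_j=O_p(\tau^2)$ and $\widehat P_jN_0=(\widehat P_j-\widehat P_0)N_0=o_p(\sqrt\lambda\tau)$. By (B.2),
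$$|w|^2=o_p(\tau^2). \tag{B.4}$$
Thus $S_{gg}\overset p\to I$. With probability tending to one, $g$ is then an invertible linear transformation of $\widehat F$. Such a transformation multiplies $V$ and all $\xi_t$ by the same invertible matrix, so $W(g)=W(\widehat F)$.

**Step 3: the vector $V$.** By (B.4), $S^{(j)}_{FG}=I+o_p(1)$, $S^{(j)}_{\varepsilon G}=O_p(\sqrt\lambda\rho)$ and the bound on $PN_j$,
$$S^{(j)}_{gg}=S^{(j)}_{GG}+K_j+K_j'+o_p(\tau^2),\qquad K_j=C_j+\Psi^{-1}N_j'B_2^{(j)}.$$
Up to $o_p(\sqrt\lambda\tau)$, $B_2^{(1)}$ equals $N_2+H$ and $B_2^{(2)}$ equals $N_2-H$. With (B.3), this gives
$$\begin{aligned}\Psi(K_1-K_2)={}&\tfrac12(N_1+N_2)'(N_1-N_2)-N_1'N_1+N_2'N_2\\&+(N_1-N_2)'N_2+(N_1+N_2)'H+o_p(\lambda\tau^2).\end{aligned}$$
Collecting terms yields $K_1-K_2=K+o_p(\tau^2)$.

Next, $\sqrt TS^{(j)}_{uF}=O_p(\lambda^{-1/2})$ by (A.1), and $\sqrt T(S^{(1)}_{uu}-S^{(2)}_{uu})=o_p(1)$ by Assumption A.2(iii). Hence $V(G)=V(F)+o_p(1)$, which proves the first expansion.

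**Step 4: the matrix $\Omega$.** For a sequence $y_1,\dots,y_T$ of vectors or matrices, define
$$[y]^2=\frac1{Tb}\int\Big\|\sum_{x<t\le x+b}y_t\Big\|_F^2dx=\frac1T\sum_{t,t'}\Big(1-\frac{|t-t'|}b\Big)_+\operatorname{tr}(y_t'y_{t'}),$$
$$\mathcal M(y)=\sup_x\sum_{x<t\le x+b}\|y_t\|_F^2.$$
Then $[\cdot]$ is a seminorm, and $v'\Omega(z)v=[v'\xi(z)]^2$ for every $v\in\mathbb R^p$. Each window contains at most $2b$ indices. The Cauchy–Schwarz inequality gives
$$[y]^2\le2b|y|^2,\qquad [yz']^2\le\mathcal M(y)|z|^2. \tag{B.5}$$
The window sums integrate to $bT\bar y$, where $\bar y$ is the sample mean, and they vanish outside an interval of length $2T$. Hence $b\|\bar y\|_F^2\le2[y]^2$, and (B.5) gives $[y-\bar y]\le3[y]$. It therefore suffices to prove $[gg'-FF']=o_p(\gamma)$.

We first show that $\mathcal M(F)=O_p(\sqrt T)$. The sequence $y_t=\|F_t\|^2-|F|^2$ is a fixed linear function of $\xi_t(F)$, so $[y]=O_p(1)$ by W.1(i). Suppose $\sum\|F_t\|^2=z$ over a half-open interval of length $b/2$. The windows containing that interval correspond to a set of $x$ of length $b/2$. On each of them, $\sum y_t\ge z-2b|F|^2$. Therefore
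$$z\le2b|F|^2+\sqrt{2T}\,[y].$$
Every window is a union of two such intervals, which proves the claim.

Now write
$$gg'-FF'=Fu'+uF'+uu'+Gw'+wG'+ww'.$$
Independence of $F$ and $u$ gives $\operatorname E[Fu']^2\le r^2\sigma^2/\lambda\to0$. By A.2(i), $\operatorname E\|u_t\|^4\le C/\lambda^2$. By W.2, $b/\lambda^2=o(\gamma)$. Consequently,
$$[uu']^2=O_p(b/\lambda^2)=o_p(\gamma),\qquad \mathcal M(u)\le\Big(2b\sum_t\|u_t\|^4\Big)^{1/2}=o_p(\sqrt{T\gamma}).$$
Thus $\mathcal M(G)=O_p(\sqrt{T\gamma})$. Finally, (B.4) and (B.5) give
$$[Gw']^2=o_p(\sqrt{T\gamma}\,\tau^2)=o_p(\gamma^2),\qquad [ww']^2\le T|w|^4=o_p(\gamma^2).\qquad ∎$$

*Proof of Proposition 3.1:* Here $\tau=\rho$, $\gamma\to1$ and $K=O_p(\rho^2)$. Proposition B.1 gives $V(g)=V(F)+o_p(1)$ and $\Omega(g)=\Omega+o_p(1)$. Hence $W(\widehat F)=W(F)+o_p(1)$. ∎

**Corollary B.1.** *Suppose the assumptions of Proposition B.1 and W.1(ii). Let $K=-\Psi^{-1}D/2+o_p(\gamma/\sqrt T)$ for a nonrandom symmetric $D$.*

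*(i) If $\gamma=O(1)$ and $m(D)\to m_0$, then $W(\widehat F)\overset d\to\chi^2(p;m_0'\Omega^{-1}m_0)$.*

*(ii) If $\gamma\to\infty$ and $\operatorname{tr}(\Psi^{-1}D)\ge c\tau^2$, then $W(\widehat F)\overset p\to\infty$.*

*Proof:* We have $V(g)=V(F)-m(D)+o_p(\gamma)$, which gives (i). For (ii), note that
$$\|m(D)\|\ge\frac{\sqrt T}{2\sqrt r}\operatorname{tr}(\Psi^{-1}D). \tag{B.6}$$
Thus $\|V(g)\|/\gamma$ is bounded away from zero in probability. Now use $W(g)\ge\|V(g)\|^2/\|\Omega(g)\|$ and $\Omega(g)=o_p(\gamma^2)$. ∎

*Proof of Proposition 3.2:* Put $U_k=(U_k^{(1)}+U_k^{(2)})/2$. By (B.1) and Lemma A.3(a), up to errors $o_p(\sqrt\lambda\rho)$,
$$N_1=(\beta_1+U_1)\Phi,\qquad N_2=\beta_2+U_2,\qquad H=(U_2^{(1)}-U_2^{(2)})/2.$$
By (A.1), the products $\beta_k'U_l^{(j)}$ are $O_p(\sqrt{\lambda/T}\,\rho)=o_p(\lambda\rho^2)$. The same holds for $U_1'U_2^{(j)}$, by conditioning on the first panel. Lemma A.3(b) gives
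$$U_k'U_k=A_k/T+o_p(d/T),\qquad U_2'(U_2^{(1)}-U_2^{(2)})=o_p(d/T).$$
Hence $K=-\Psi^{-1}D_0/2+o_p(\rho^2)$, and Corollary B.1 proves (i) and (ii).

For the last assertion, suppose (3.2) fails. Pass to a subsequence along which $\sqrt T\rho^2$ has a limit in $(0,\infty]$. An infinite limit is covered by (ii). For a finite limit, $m(D_0)$ is bounded by Lemma A.3 and bounded away from zero by (B.6). Part (i) then gives a noncentral limit along a further subsequence. ∎

*Proof of Proposition 4.1:* Since $\|\Lambda_2\|^2=O(\lambda)$, we have $\tau\asymp\rho+\vartheta_r$. By (B.1),
$$K=-\tfrac12\Psi^{-1}\Delta'\Delta+O_p(\rho\tau)+o_p(\tau^2).$$
By (3.2), $\sqrt T\rho\tau=o(\gamma)$. Apply Corollary B.1 with $D=\Delta'\Delta$, noting that $\operatorname{tr}(\Psi^{-1}\Delta'\Delta)=\sum_i\vartheta_i^2$. ∎

## Appendix C. Proofs for the angle test

*Proof of Proposition 3.3:* By Weyl's inequality for singular values, the square roots of the $r_k$th eigenvalues of $S_{X^kX^k}$ and $\Lambda_kS_{F^kF^k}\Lambda_k'$ differ by at most $\|S_{\varepsilon^k\varepsilon^k}\|^{1/2}=o_p(\sqrt\lambda)$. Hence $\widehat\lambda/\lambda\overset p\to1$ and $\widehat\rho/\rho\overset p\to1$.

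Put $\omega_k^2=\|\Lambda_k^{+\prime}A_k\Lambda_k^+\|/T$, so that $\omega_k^2\le\sigma^2d/(T\lambda)$. A matrix with $J=(I-P_k)JP_k$ satisfies $\|J+J'\|=\|J\|$. Therefore (A.4) and Lemma A.3 give
$$\|\widehat P_k^{(1)}-\widehat P_k^{(2)}\|^2=\|(U_k^{(1)}-U_k^{(2)})\Lambda_k^+\|^2+o_p(\rho^2)=4\omega_k^2+o_p(\rho^2). \tag{C.1}$$
Since $\beta_k'U_k=o_p(\lambda\rho^2)$ by (A.1), they also give
$$\|\widehat P_k-P_k\|^2=\|(\beta_k+U_k)\Lambda_k^+\|^2+o_p(\rho^2)\le\frac{\sigma^4}{4\lambda^2}+\omega_k^2+o_p(\rho^2).$$
Thus $\|\widehat P_k-P_k\|\le\widehat R_k+o_p(\rho)$. No joint law of the panels has been used.

The number $\vartheta_s$ is the $(r_2-s+1)$th largest singular value of $(I-P_1)P_2$. If it vanishes, Weyl's inequality yields
$$\widehat\vartheta_s\le\|\widehat P_1-P_1\|+\|\widehat P_2-P_2\|\le\widehat R_1+\widehat R_2+o_p(\rho).$$
The term $\eta\widehat\rho$ in (3.1) absorbs the remainder. ∎

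*Proof of Proposition 4.2:* Let $Z_1,Z_2$ be nonrandom matrices of norm at most one with a bounded number of columns. By (A.1), $Z_i'U_k\Lambda_k^+=O_p((T\lambda)^{-1/2})=o_p(\rho)$. Hence (A.4) and Lemma A.3(a) give
$$\|Z_1'(\widehat P_k-P_k)Z_2\|\le\frac{\sigma^2}{2\lambda}+o_p(\rho). \tag{C.2}$$

Now let $Z_1,Z_2$ contain the $r_2-s+1$ leading left and right singular vectors of $(I-P_1)P_2$. Then $\widehat\vartheta_s$ is at least the smallest singular value of
$$Z_1'(I-\widehat P_1)\widehat P_2Z_2=Z_1'(I-P_1)P_2Z_2-Z_1'(\widehat P_1-P_1)P_2Z_2+Z_1'(I-P_1)(\widehat P_2-P_2)Z_2+O_p(\rho^2).$$
Applying (C.2) to the second and third terms, we get $\widehat\vartheta_s\ge\vartheta_s-\sigma^2/\lambda-o_p(\rho)$. By (C.1),
$$\widehat R_1+\widehat R_2\le(1+o_p(1))\Big(\frac{4\sigma^2d}{T\lambda}+\frac{a^2}{\lambda^2}\Big)^{1/2}.$$
This proves consistency under (4.1).

For the consequences, put $x=\sigma^2/\lambda$ and $y=(4\sigma^2d/(T\lambda)+x^2)^{1/2}$, so that $\vartheta^*=(3x^2+y^2)^{1/2}$. The Cauchy–Schwarz inequality gives $x+y\le(2/\sqrt3)\vartheta^*$. Moreover, $(x+y)/\vartheta^*\to1$ if $x/y\to0$ or $x/y\to1$, which are the two regimes in (i). In the first regime, replacing $\sigma^2$ by $a$ multiplies $y$ by $1+o(1)$. Since $\rho\le C\vartheta^*$, the claims follow for small $\eta$. ∎

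## Appendix D. Proof of the lower bound

We use Le Cam's method of mixtures. The construction trades correlation between the two loading vectors against correlation between the two error arrays, without changing the law of the data.

*Proof of Proposition 4.3:* **Step 1: reduction to one factor.** Reserve $r_1+r_2-s-1$ coordinates for $s-1$ factors with common loadings and for $r_k-s$ factors specific to panel $k$. Each reserved loading direction is $\sqrt\lambda$ times its own coordinate vector. On these coordinates, use independent Gaussian factors and errors, independent of all that follows, with error variance $\sigma^2$.

There remain $n+1$ coordinates, where $n\sim d$, and one loading vector $\ell_k\in\mathbb R^{n+1}$ per panel. The number $\vartheta_s$ is the sine of the angle between $\ell_1$ and $\ell_2$.

**Step 2: three nearly identical mixtures.** Put
$$c=1-\frac\delta2,\qquad \kappa=\frac{c^2\sigma^2}T,\qquad \zeta=\frac{c\sigma^2}{2\sqrt\lambda},\qquad v=\frac{\lambda(1+n^{-1/4})}n .$$
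Then $\kappa/v\to0$. For $x\in\{0,1,2\}$, generate data as follows.

- Draw i.i.d. centered Gaussian pairs $(\mu_{1i},\mu_{2i})$, $i\le n$, with variances $v$ and covariance $v-x\kappa$.
- Independently, draw two independent vectors $f^1,f^2\sim N(0,I_T)$. Let $\mathcal E=\{\kappa\|f^1\|\|f^2\|\le\sigma^2\}$.
- Given these, draw i.i.d. centered Gaussian pairs $(z_{1i},z_{2i})\in\mathbb R^{2T}$ with marginal covariances $\sigma^2I_T$ and cross-covariance $(x-1)\kappa f^1f^{2\prime}\mathbf 1_{\mathcal E}$. The definition of $\mathcal E$ makes this a valid covariance.
- Let series $i\le n$ of panel $k$ be $\mu_{ki}f^k+z_{ki}$. Let series $n+1$ be $(-1)^k\zeta f^k$ plus independent $N(0,\sigma^2I_T/2)$ noise.

Condition on $(f^1,f^2)\in\mathcal E$. The first $n$ pairs of series are i.i.d. centered Gaussian. Their marginal covariances are $vf^kf^{k\prime}+\sigma^2I_T$, and their cross-covariance is
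$$\{v-x\kappa+(x-1)\kappa\}f^1f^{2\prime}=(v-\kappa)f^1f^{2\prime}.$$
Neither this law nor that of the last pair depends on $x$. The three mixtures are therefore within total variation distance $\Pr(\mathcal E^c)$ of each other. This probability tends to zero because $c<1$.

**Step 3: membership in $\mathcal G$.** Now condition on $\mu_1,\mu_2$ instead. The observations of panel $k$ are i.i.d. over time and centered Gaussian, with covariance
$$\Xi_k=\begin{pmatrix}\mu_k\\(-1)^k\zeta\end{pmatrix}\begin{pmatrix}\mu_k\\(-1)^k\zeta\end{pmatrix}'+\begin{pmatrix}\sigma^2I_n&0\\0&\sigma^2/2\end{pmatrix}.$$
If $x=1$, the two panels are independent. Let $\iota=\mathbf 1\{x>0\}$ and define
$$\alpha_k=\Big(1+\frac{\sigma^2}{2\|\mu_k\|^2}\Big)^{1/2},\qquad \ell_k=\begin{pmatrix}\alpha_k\mu_k\\2\iota(-1)^k\zeta\end{pmatrix},\qquad \Sigma_k=\Xi_k-\ell_k\ell_k'.$$
We have $\|\mu_k\|^2=\lambda(1+n^{-1/4})(1+O_p(n^{-1/2}))$. Thus $\|\ell_k\|^2\in[\lambda,2\lambda]$ with probability tending to one.

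Consider the plane spanned by $(\mu_k',0)'$ and the last coordinate vector. On its orthogonal complement, $\Sigma_k$ equals $\sigma^2I$. On the plane, in the corresponding orthonormal basis, $\Sigma_k$ has diagonal entries $\sigma^2/2$ and $\sigma^2/2+(1-4\iota)\zeta^2$. Its off-diagonal entry has absolute value
$$\zeta\|\mu_k\|\,|1-2\iota\alpha_k|\overset p\to c\sigma^2/2 .$$
The two eigenvalues on the plane tend to $\sigma^2(1\pm c)/2\in(0,\sigma^2)$.

With probability tending to one, the conditional law is therefore that of a model in $\mathcal G$ with loadings $\ell_1,\ell_2$. Its factors and errors are obtained by drawing each panel's factors from their conditional law given that panel, under the decomposition $\Xi_k=\ell_k\ell_k'+\Sigma_k$.

**Step 4: the angle.** If $x=0$, then $\ell_1=\ell_2$ and $H_0(s)$ holds.

Let $x>0$. Then $\|\mu_1-\mu_2\|^2=2x\kappa n(1+o_p(1))$. The vectors $\mu_1-\mu_2$ and $\mu_1+\mu_2$ are independent, so their inner product is $O_p(\sqrt{\kappa\lambda})$. Hence $\|\mu_1\|-\|\mu_2\|=O_p(\sqrt\kappa)$. By the law of cosines, the angle $\phi$ between $\mu_1$ and $\mu_2$ satisfies
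$$\phi^2=\frac{2x\kappa n}\lambda(1+o_p(1)).$$

The vectors $\ell_1,\ell_2$ lie on opposite sides of $\mathbb R^n\times\{0\}$ and make angles $\psi_k=(c\sigma^2/\lambda)(1+o_p(1))$ with it. The angle $\theta$ between them satisfies
$$1-\cos\theta=1-\cos(\psi_1+\psi_2)+\cos\psi_1\cos\psi_2\,(1-\cos\phi).$$
All these angles tend to zero, so
$$\vartheta_s^2=c^2\Big(\frac{2x\sigma^2d}{T\lambda}+\frac{4\sigma^4}{\lambda^2}\Big)(1+o_p(1)).$$
With probability tending to one, $\vartheta_s\ge(1-\delta)\vartheta^*$ if $x=2$, and $\vartheta_s\ge(1-\delta)\vartheta^*/\sqrt2$ if $x=1$.

Up to $o(1)$, each supremum in the proposition is at least the error probability under the corresponding mixture. By Step 2, the sum of these two probabilities is at least $1-\Pr(\mathcal E^c)$. Comparing $x=0$ with $x=2$ proves the first assertion, and comparing $x=0$ with $x=1$ proves the second. ∎
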